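# A Short Proof of Covariance Stability in Compressed Decentralized Learning of Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional mean embedding (CME) is built from two covariance operators. Hou, Sanjari, Dahlin, and Bose (2023) proposed an algorithm by which networked agents estimate these operators from compressed messages. Their main theorem states that the network average is preserved, the dictionaries become stationary, and the covariance estimates stay bounded. We give a short, self-contained proof for every doubly stochastic weight matrix. The boundedness argument uses only convexity, the Pythagorean theorem, and the equivalence of norms in finite dimension. The bound depends on the dictionaries, and we show that it must. If the weight matrix is also irreducible and aperiodic, we deduce that the covariance estimates converge geometrically.

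## 1 Introduction

Conditional mean embeddings represent conditional distributions as linear operators between reproducing kernel Hilbert spaces (RKHS), and can be estimated directly from samples (Song et al. 2009). When the samples are spread over a network, sending them all is costly. Hou et al. (2023) let each agent transmit only an approximation of its covariance estimates, supported on a dictionary selected by the coherence criterion of Richard, Bermudez, and Honeine (2008). The agent keeps the compression error, as in the quantized averaging scheme of Frasca et al. (2009).

The difficulty in their Theorem 1 is to show that these errors do not accumulate without bound. Hou et al. call the other two parts of the theorem elementary. For this part, they pass to expansion coefficients, treat the compression error as the input of a linear system, and invoke bounded-input bounded-output stability. That route needs both a stability estimate for the system and a bound on its input. Their article outlines the argument without printing it. We know of no other proof, so our comparison is with that outline.

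Our argument is closest to the analysis of projected consensus by Nedić, Ozdaglar, and Parrilo (2010). The *compressed* estimates turn out to follow their iteration, and we use their observation that its norm cannot increase. This alone says nothing about the errors, which we handle with a Pythagorean equality argument familiar from alternating projections (Halperin 1962). For symmetric weights, boundedness can also be derived from the diagonalizability of a product of two positive semidefinite matrices (Hong and Horn 1991). Tran, Trinh, and Ahn (2020) study a related iteration with a symmetric Laplacian and small step sizes. We assume no symmetry, and we invoke none of these results.

Our contribution rests on one observation: *the estimates move within a finite-dimensional subspace on which compression is injective.* Their displacement is therefore controlled by the compressed estimates. The proof uses no Gram matrices, spectral theory, or mixing estimates, and it needs neither irreducibility nor aperiodicity. We also give full proofs of the two elementary parts.

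## 2 Preliminaries: Covariance Operators in RKHS

Let $\kappa_1,\kappa_2$ be positive semidefinite kernels with RKHSs $\mathcal H_X,\mathcal H_Y$ and feature maps $\phi,\psi$. For a data point $z=(x,y)$, put
$$\varphi_{XY}(z):=\phi(x)\otimes\psi(y),\qquad \varphi_{XX}(z):=\phi(x)\otimes\phi(x).$$
For $\star\in\{XY,XX\}$, the empirical covariance operator $C_\star$ of a finite dataset is the average of $\varphi_\star$ over that dataset. It lies in the Hilbert space $\mathcal H_X\otimes\mathcal H_Y$ or $\mathcal H_X\otimes\mathcal H_X$, respectively. The regularized CME estimate is $C_{YX}(C_{XX}+\varepsilon I)^{-1}$, where $C_{YX}$ is the adjoint of $C_{XY}$.

The algorithm treats both values of $\star$ alike. We fix one and write $\mathcal H$ for its tensor product space.

## 3 The Compressed Decentralized Algorithm

We recall Algorithm 1 of Hou et al. (2023). Agents $1,\dots,m$ are the nodes of an undirected graph $\mathcal G$, and $\mathcal N^i$ is the set of neighbors of $i$. The weight matrix $W=(w_{i,j})$ is nonnegative, with $w_{i,j}=0$ unless $j\in\mathcal N^i\cup\{i\}$. Let $\bar d$ be the number of edges in a longest simple path of $\mathcal G$. Agent $i$ starts with a finite, nonempty dataset $\mathcal D^i(0)$, whose empirical covariance is $C^i_\star(0)$.

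Fix $\gamma\in(0,1)$. Two data points *conflict* if their $x$-components (with $\kappa=\kappa_1$) or their $y$-components (with $\kappa=\kappa_2$) violate
$$|\kappa(a,b)|\le\sqrt{\gamma\,\kappa(a,a)\,\kappa(b,b)}.$$
We use only that conflict is a fixed symmetric relation, so testing coherence with the product kernel would change nothing.

**Dictionary passing:** Agent $i$ picks a conflict-free subset $\widehat{\mathcal D}^i(0)\subseteq\mathcal D^i(0)$. At times $t=1,\dots,\bar d$, it sets
$$\mathcal D^i(t):=\mathcal D^i(t-1)\cup\bigcup_{j\in\mathcal N^i}\widehat{\mathcal D}^j(t-1). \tag{1}$$
It also forms a list $\widetilde{\mathcal D}^i(t)$, consisting of its own $\widehat{\mathcal D}^i(t-1)$ followed by its neighbors' $\widehat{\mathcal D}^j(t-1)$. It scans this list from left to right and retains each point that conflicts with no point already retained. The retained points form $\widehat{\mathcal D}^i(t)$.

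Hou et al. state this pruning pairwise: the earlier of two conflicting entries is retained in the dictionary, and the later one is discarded. We read this as saying that an entry is discarded only on account of an earlier entry of the resulting dictionary, which is exactly the scan above.

**Coefficient passing:** The dictionaries are now frozen. Let $P_i$ be the orthogonal projection of $\mathcal H$ onto
$$S_i:=\operatorname{span}\{\varphi_\star(z):z\in\widehat{\mathcal D}^i(\bar d)\}.$$
The compressed estimate is the least-squares approximation of $C^i_\star(t)$ from $S_i$, namely $\widehat C^i_\star(t)=P_iC^i_\star(t)$. The estimates satisfy $C^i_\star(t)=C^i_\star(0)$ for $t\le\bar d$, and
$$C^i_\star(t+1)=C^i_\star(t)-\widehat C^i_\star(t)+\sum_{j=1}^m w_{i,j}\widehat C^j_\star(t),\qquad t\ge\bar d. \tag{2}$$

## 4 Theoretical Analysis

The following is Theorem 1 of Hou et al. (2023), without its assumptions that $W$ is irreducible and aperiodic and that the kernels are bounded and continuous.

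**Theorem 1.** *Let $W$ be doubly stochastic. For $\star\in\{XY,XX\}$, the algorithm of Section 3 has the following properties.*

*(a) $\frac1m\sum_i C^i_\star(t)=\frac1m\sum_i C^i_\star(0)$ for all $t\ge0$.*

*(b) If dictionary passing is continued beyond time $\bar d$, then $\mathcal D^i(t)=\mathcal D^i(\bar d)$ and $\widehat{\mathcal D}^i(t)=\widehat{\mathcal D}^i(\bar d)$ for all $i$ and all $t\ge\bar d$.*

*(c) There is a constant $K$, depending only on $W$, the kernels, and the dictionaries $\widehat{\mathcal D}^i(\bar d)$, such that for every $\delta>0$ and $t\ge 0$,*
$$\sup_i\|C^i_\star(0)\|\le\delta\ \implies\ \sup_i\|C^i_\star(t)\|\le\epsilon:=(1+2K\sqrt m)\,\delta .$$

Hou et al. measure $C^i_\star(t)$ in the local RKHS $\mathcal H_i$, which is isometric to the span of the features of $\mathcal D^i(\bar d)$. By (1), (2) and part (b), this span contains every $C^i_\star(t)$, so their norm agrees with ours. Our proofs of (a) and (c) in fact allow arbitrary initial estimates in $\mathcal H$.

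**Proof of (a).** Sum (2) over $i$. Each column of $W$ sums to one, so the compressed terms cancel. ∎

**Proof of (b).** An agent scans its own dictionary first, so $\widehat{\mathcal D}^i(t)$ only grows, and it stays conflict-free. A rejected point conflicts with one of its members and so can never enter it. Thus *an agent retains a point the first time that point appears in its list, or never.*

Put $\widetilde{\mathcal D}^i(0):=\widehat{\mathcal D}^i(0)$, and say that $z$ *reaches* $i$ at the first time $t$ with $z\in\widetilde{\mathcal D}^i(t)$. Suppose that $z$ reaches $i$ at time $t\ge1$. Then $z\in\widehat{\mathcal D}^j(t-1)$ for some neighbor $j$. Since $j$ retained $z$ on arrival and sent it to $i$ one step later, $z$ reached $j$ at time exactly $t-1$.

Repeating this step gives a walk with $t$ edges whose nodes are reached at times $t,t-1,\dots,0$. These nodes are distinct, so $t\le\bar d$. Hence no new point reaches any agent after time $\bar d$, and neither dictionary changes after that time. ∎

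**Proof of (c).** Stack the estimates as $\mathbf C(t):=(C^1_\star(t),\dots,C^m_\star(t))\in\mathcal H^m$, with the norm $\|u\|^2=\sum_i\|u^i\|^2$. Let $P:=\operatorname{diag}(P_1,\dots,P_m)$, the orthogonal projection onto the finite-dimensional space $S:=S_1\times\dots\times S_m$. Let $W$ act by $(Wu)^i=\sum_jw_{i,j}u^j$. Then (2) reads
$$\mathbf C(t+1)=\mathbf C(t)+(W-I)P\,\mathbf C(t),\qquad t\ge\bar d. \tag{3}$$
By convexity of the squared norm and double stochasticity,
$$\|Wu\|^2\le\sum_{i,j}w_{i,j}\|u^j\|^2=\|u\|^2. \tag{4}$$

*The compressed estimates do not grow.* Applying $P$ to (3) gives
$$P\mathbf C(t+1)=PW\,P\mathbf C(t),\qquad t\ge\bar d. \tag{5}$$
By (4), $\|P\mathbf C(t)\|\le\|\mathbf C(0)\|$ for all $t$.

*Compression is injective on displacements.* By (3), every difference $\mathbf C(t)-\mathbf C(s)$ lies in $R:=(W-I)S$. Take $r=Wu-u$ with $u\in S$, and suppose that $Pr=0$. Then $r\perp u$, so
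$$\|u\|^2+\|r\|^2=\|Wu\|^2\le\|u\|^2,$$
which forces $r=0$.

Thus $r\mapsto\|Pr\|$ is a norm on the finite-dimensional space $R$, and there is a $K$ with $\|r\|\le K\|Pr\|$ on $R$. Therefore, for all $s,t\ge0$,
$$\|\mathbf C(t)-\mathbf C(s)\|\le K\,\|P\mathbf C(t)-P\mathbf C(s)\|\le 2K\|\mathbf C(0)\|. \tag{6}$$
Take $s=0$ and use $\|\mathbf C(0)\|\le\sqrt m\,\delta$. The larger of the constants for $XY$ and $XX$ serves for both. ∎

This completes the proof of Theorem 1. Hou et al. leave the long-term behavior of the estimates open. Under their assumptions on $W$, inequality (6) also settles that question for the covariance estimates.

**Corollary 1.** *Let $W$ be doubly stochastic, irreducible, and aperiodic. Then each $C^i_\star(t)$ converges geometrically, to a limit that may depend on $i$. Each $\widehat C^i_\star(t)$ converges geometrically to*
$$c:=\Pi\Big(\frac1m\sum_jC^j_\star(0)\Big),$$
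*where $\Pi$ is the orthogonal projection onto $\bigcap_jS_j$.*

**Proof.** Let $\mathbf c:=(c,\dots,c)$ and $S_0:=\{u\in S:\Pi\sum_iu^i=0\}$. The map $PW$ fixes $\mathbf c$. Since $\Pi P_i=\Pi$ and the columns of $W$ sum to one, $S_0$ is invariant under $PW$ and contains $P\mathbf C(\bar d)-\mathbf c$.

By (4), the eigenvalues of $PW$ on the complexification of $S_0$ have modulus at most one. Suppose that $PWu=\lambda u$ there, with $|\lambda|=1$. Then $\|PWu\|=\|u\|\ge\|Wu\|$, so $Wu=PWu=\lambda u$. By the Perron–Frobenius theorem, the only eigenvectors of the matrix $W$ with eigenvalue of modulus one are the constant vectors. Hence $u=(v,\dots,v)$, with $v$ in the complexification of $\bigcap_jS_j$. The condition defining $S_0$ gives $v=\Pi v=0$.

So $PW$ has spectral radius less than one on $S_0$, and (5) shows that $P\mathbf C(t)\to\mathbf c$ geometrically. The first inequality in (6) transfers geometric convergence to $\mathbf C(t)$. ∎

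The original theorem does not specify what $\epsilon$ may depend on. Our first example shows that, even under all of its hypotheses, no $\epsilon$ works for all datasets.

**Example 1.** Take two agents, all weights equal to $1/2$, and a Gaussian kernel $\kappa_1=\kappa_2=\kappa$ on $[0,1]$. Agent $i$ holds the single point $(x_i,x_i)$, where $x_1\ne x_2$ are close enough to conflict. Then $\bar d=1$, and each compressed dictionary consists of the agent's own point.

The initial estimates $v_i=\phi(x_i)\otimes\phi(x_i)$ are unit vectors with inner product $\rho=\kappa(x_1,x_2)^2<1$. With $q=(1+\rho)/2$, equations (5) and (2) give
$$\widehat C^i_\star(1+n)=q^nv_i,\qquad C^1_\star(1+n)=v_1+\frac{1-q^n}{1-\rho}\,(v_2-v_1).$$
Hence $\|C^1_\star(t)\|\to\sqrt{(1+\rho)/(1-\rho)}$. This limit is unbounded as $x_2\to x_1$, although $\delta=1$ throughout.

Our second example shows that $\bar d$ in part (b) cannot be replaced by the diameter of $\mathcal G$.

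**Example 2.** Arrange agents $1,\dots,5$ in a cycle, which has diameter two. Agents 1 and 2 hold conflicting points $z$ and $z'$, respectively, and all other points are distinct from these and conflict with no other point. Let agent 4 list agent 5 before agent 3. Agent 2 rejects $z$, so $z$ travels along $1,5,4,3$ and first enters $\mathcal D^3(t)$ at $t=3$.

## 5 Concluding Remarks

For doubly stochastic weights, boundedness of the covariance estimates follows from two uses of $\|Wu\|\le\|u\|$. The first bounds the compressed estimates, and the second shows that they control the displacement of the full estimates.

Like the original theorem, our results concern the covariance estimates and do not by themselves bound the CME estimate. In Example 1, the coefficient of $v_1$ eventually becomes negative. Then $C^1_{XX}(t)$ has a negative eigenvalue, and $C^1_{XX}(t)+\varepsilon I$ is singular for some $\varepsilon>0$. A bound on the CME estimate therefore requires a further condition on the regularization.
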